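\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\intint}[2]{\left[\!\left[#1,#2\right]\!\right]}
\newcommand{\norm}[1]{\left\|#1\right\|_1}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bdelta}{\overline{\delta}}
\newcommand{\bL}{\overline{L}}
\newcommand{\bpi}{\overline{\pi}}
\newcommand{\bPi}{\overline{\Pi}}
\newcommand{\bP}{\overline{P}}
\newcommand{\hdelta}{\widehat{\delta}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hz}{\widehat{z}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
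\newtheorem{ass}{Assumption}

\title{A short proof of strong consistency for model-free node clustering in SBM type graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Cloez, Cotil, Menassol and Verzelen on the strong consistency of their model-free estimator of the labels in a weighted Stochastic Block Model (SBM). All the random errors are controlled by one application of Hoeffding's inequality and one union bound over signs and subsets of nodes. Besides being simpler, the argument is non-asymptotic and improves the rate from $N^{-r}$, $r<1/3$, to $N^{-1/2}$, with the same probability $1-e^{-N}$ and no additional assumption.
\end{abstract}

\tableofcontents

\section{Introduction}

A common way to summarize a network is to group the nodes that connect to the rest of it in a similar manner. The \textit{stochastic block model} (SBM) \cite{holland} turns this task into a statistical problem: each of the $N$ nodes carries one of $K$ hidden labels, and the law of an edge is determined by the labels of its endpoints; see \cite{abbe} for a survey. Consistency is known for many procedures, among which are likelihood and variational methods \cite{celisse}, modularities \cite{bickel,zhao}, pseudo-likelihoods built on block sums \cite{amini}, spectral clustering \cite{lei} and semi-definite programming \cite{guedon}.

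Cloez, Cotil, Menassol and Verzelen \cite{cloez} recently adapted the Lloyd algorithm \cite{lloyd} to directed graphs whose weights have an unknown distribution. Each node is described by its average weights to and from each class, and their loss measures how much these descriptions vary inside the classes. Their main result \cite[Theorem 2.2]{cloez} states that a minimizer of the loss with large and well separated classes is strongly consistent, at rate $N^{-r}$ for every $r<1/3$.

To our knowledge, the only proof of this result is the one in \cite[Appendix A]{cloez}. Most of it is spent on bounding the fluctuations of the loss uniformly in the labels. These are split into three terms. For the first two, the errors of the individual nodes are truncated at level $N^{-r}$, the probability of exceeding this level is bounded by Hoeffding's inequality, and the number of exceedances is dominated by a binomial variable, to which Bennett's inequality is applied. Two exponents are then tuned so that the resulting tail survives a union bound over $K^N$ vectors of labels, which forces $r<1/3$. The third term has its own concentration argument.

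We show that this whole analysis can be replaced by a single estimate. A sum of absolute values is a maximum of signed sums. Hence the total error of all the nodes towards one class is a maximum of linear forms in the independent weights, and each of these forms is covered by Hoeffding's inequality. The third term then needs no probabilistic argument, since averaging inside the classes can only decrease the total error. No truncation, binomial comparison, Bennett inequality or choice of exponents remains.

The union bound over signs is a standard way to control the $\ell^\infty\to\ell^1$ norm of a random matrix, which is equivalent to the cut norm of \cite{frieze}. We borrow it from Gu\'edon and Vershynin \cite[Lemma 4.1]{guedon}, who use it for semi-definite programs. The short deterministic step that relates the clustering error to the noiseless loss is taken from \cite{cloez}. Our contribution is to observe that the first device supplies everything that the second one needs. Both are proved in full below, so that the only results we quote are Hoeffding's inequality and the Borel--Cantelli lemma.

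\medskip

\textbf{Outline}. Section~\ref{sec:model} recalls the model and the estimator, and Section~\ref{sec:consist} states the theorem. Section~\ref{sec:discussion} comments on its scope. The complete proof forms Appendix~\ref{app:proof}.

\section{The Lloyd-type estimator for the SBM problem}

This section fixes the setting and states the result. We keep the notation of \cite{cloez} to make the comparison easy.

\subsection{The model and the loss}\label{sec:model}

Fix $K\geq2$ and a matrix $P^\star\in[0,1]^{K\times K}$, and write $\intint{1}{N}=\{1,\dots,N\}$. For each $N$, let $z^\star=z^{\star,N}\in\intint{1}{K}^N$ be the true vector of labels. We observe a matrix $X=X^N$ of size $N\times N$ whose entries are independent, take values in $[0,1]$ and satisfy
\begin{equation}\label{eq:model}
    \E[X_{ij}]=P^\star_{z^\star_iz^\star_j}.
\end{equation}
The matrices $X^N$ are defined on a common probability space, with an arbitrary dependence between different values of $N$.

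Given $z\in\intint{1}{K}^N$, let $I_p(z)=\{i\ |\ z_i=p\}$ and let $N_p(z)$ be its cardinality. We omit the argument $z$ when it is clear from the context. With the convention that an average over an empty set is $0$, set
$$
\hmu_{iq}=\frac{1}{N_q}\sum_{j\in I_q}X_{ij},\qquad
\hnu_{qi}=\frac{1}{N_q}\sum_{j\in I_q}X_{ji},\qquad
\hP_{pq}=\frac{1}{N_pN_q}\sum_{i\in I_p}\sum_{j\in I_q}X_{ij}.
$$
The \textit{profile} of node $i$ and the \textit{center} of class $p$ are the vectors of $\R^{2K}$ given by
$$
\hpi_i=(\hmu_{i1},\dots,\hmu_{iK},\hnu_{1i},\dots,\hnu_{Ki}),\qquad
\hPi_p=(\hP_{p1},\dots,\hP_{pK},\hP_{1p},\dots,\hP_{Kp}).
$$
By construction, each center is the average of the profiles in its class:
\begin{equation}\label{eq:mean}
    N_p\,\hPi_p=\sum_{i\in I_p}\hpi_i.
\end{equation}
For a vector or a matrix, $\norm{\cdot}$ denotes the sum of the absolute values of the entries. The estimator of \cite{cloez}, for the $\ell^1$ distance, is a minimizer $\hz^N$ of
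$$
\hL_N(z)=\frac1N\sum_{i=1}^N\norm{\hpi_i(z)-\hPi_{z_i}(z)}.
$$

\subsection{Consistency of the estimator}\label{sec:consist}

The error of a vector of labels is the normalized number of pairs of nodes that it wrongly separates:
$$
\Delta(z)=\frac{K}{N^2(K-1)}\sum_{i,j=1}^N\mathbf{1}_{z^\star_i=z^\star_j}\mathbf{1}_{z_i\ne z_j}.
$$
For a deterministic $z$, let $\bP(z)=\E[\hP(z)]$, and measure the separation of the classes of $z$ by
$$
\bdelta(z)=\min_{p_1\ne p_2}\max_q\Big(\big|\bP_{p_1q}(z)-\bP_{p_2q}(z)\big|+\big|\bP_{qp_1}(z)-\bP_{qp_2}(z)\big|\Big).
$$
These deterministic functions of $z$ may then be evaluated at the random point $\hz^N$. Finally, for $\eta>0$, let
$$
\Z^N_\eta=\left\{z\in\intint{1}{K}^N\ \middle|\ \forall p\in\intint{1}{K},\ N_p(z)\geq\eta N\right\},
$$
and let $\Z_\gamma$ be the set of sequences $(z^N)_{N\geq1}$ such that, for every $\eta\in(0,\gamma)$, we have $z^N\in\Z^N_\eta$ for $N$ large enough. The following condition is \cite[Assumption 2]{cloez}.

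\begin{ass}\label{ass:size}
The sequence $(z^{\star,N})_{N\geq1}$ belongs to $\Z_\gamma$ for some $\gamma\in(0,1/K]$.
\end{ass}

The first part of the theorem is a bound for fixed $N$. The second part, which follows from it, is \cite[Theorem 2.2]{cloez} with a better rate.

\begin{thm}[Strong consistency of $\hz$]\label{thm:main}
Consider the model of Section~\ref{sec:model}.
\begin{enumerate}
\item[(i)] For every $N$, there is an event $\Omega_N$ of probability at least $1-e^{-N}$ on which, for all $\eta>0$ and all $z\in\Z^N_\eta$,
\begin{equation}\label{eq:boundP}
    \norm{\hP(z)-\bP(z)}\leq\frac{2K}{\eta\sqrt{\eta N}},
\end{equation}
and, if moreover $z^\star\in\Z^N_\eta$ and $\hL_N(z)\leq\hL_N(z^\star)$,
\begin{equation}\label{eq:boundDelta}
    \bdelta(z)\,\Delta(z)\leq\frac{64K}{\sqrt{\eta N}}.
\end{equation}
\item[(ii)] Under Assumption~\ref{ass:size}, let $\hz^N\in\argmin\hL_N$. Suppose that $(\hz^N)_{N\geq1}\in\Z_{\gamma_0}$ for some $\gamma_0\in(0,1/K]$, and that $\bdelta(\hz^N)\geq\delta_0>0$ for $N$ large enough. Then, almost surely,
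$$
\Delta(\hz^N)\to0\qquad\text{and, for every }\eta>0,\qquad\sup_{z\in\Z^N_\eta}\norm{\hP(z)-\bP(z)}\to0,
$$
where an empty supremum is $0$. Furthermore, there is a constant $C=C(K,\gamma,\gamma_0,\delta_0)$ such that, for $N$ large enough, $\Delta(\hz^N)\leq CN^{-1/2}$ with probability at least $1-e^{-N}$.
\end{enumerate}
\end{thm}

Let us compare this statement with that of \cite{cloez}. The bound $CN^{-1/2}$ implies their bound $CN^{-r}$ for all $r<1/3$. They also assume that $P^\star$ is identifiable \cite[Assumption 1]{cloez}, a condition that is not needed once $\bdelta(\hz^N)\geq\delta_0$ is assumed. Their supremum is written over $\Z_{\gamma_0}$ and is taken, in their proof, over $\Z^N_\eta$ for a fixed $\eta<\gamma_0$. Here every $\eta>0$ is allowed, which also gives the convergence along all the sequences of $\Z_{\gamma_0}$ simultaneously.

As in \cite{cloez}, the size and the separation of the estimated classes are hypotheses, and the last assertion of (ii) concerns the ranks $N$ at which they are in force. If they are instead viewed as events, (i) shows that the probability that they hold at rank $N$ while the bound fails is at most $e^{-N}$. The almost sure convergence is unaffected if they only hold from a random rank on.

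\section{Discussion}\label{sec:discussion}

The simplification comes from summing the errors of the nodes before applying any concentration inequality. The error of one node is an average of order $N$ weights, and its small deviations are too likely to allow a union bound over all the possible classes. A signed sum of the errors of all the nodes involves order $N^2$ weights. Its tail is light enough to pay both for the choice of the class and for the choice of the signs.

Like the original theorem, Theorem~\ref{thm:main} is a statement about the loss and does not assert that the Lloyd-SBM iterations of \cite{cloez} reach a minimizer. The event $\Omega_N$ is however common to all the vectors of labels. Remark~\ref{rem:observable} uses this to bound the error of the output of any algorithm by observable quantities. We do not claim that the rate $N^{-1/2}$ is optimal for the exact minimizer.

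\begin{thebibliography}{99}

\bibitem{abbe}
E.~Abbe. Community detection and stochastic block models: recent developments. \textit{J. Mach. Learn. Res.}, 18(177):1--86, 2018.

\bibitem{amini}
A.~A. Amini, A.~Chen, P.~J. Bickel, and E.~Levina. Pseudo-likelihood methods for community detection in large sparse networks. \textit{Ann. Statist.}, 41(4):2097--2122, 2013.

\bibitem{bickel}
P.~J. Bickel and A.~Chen. A nonparametric view of network models and Newman--Girvan and other modularities. \textit{Proc. Natl. Acad. Sci. USA}, 106(50):21068--21073, 2009.

\bibitem{celisse}
A.~Celisse, J.-J. Daudin, and L.~Pierre. Consistency of maximum-likelihood and variational estimators in the stochastic block model. \textit{Electron. J. Stat.}, 6:1847--1899, 2012.

\bibitem{cloez}
B.~Cloez, A.~Cotil, J.-B. Menassol, and N.~Verzelen. Model-free algorithms for fast node clustering in SBM type graphs and application to social role inference in animals. arXiv:2509.15989, 2025.

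\bibitem{frieze}
A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \textit{Combinatorica}, 19(2):175--220, 1999.

\bibitem{guedon}
O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \textit{Probab. Theory Related Fields}, 165:1025--1049, 2016. arXiv:1411.4686.

\bibitem{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem{holland}
P.~W. Holland, K.~B. Laskey, and S.~Leinhardt. Stochastic blockmodels: first steps. \textit{Social Networks}, 5(2):109--137, 1983.

\bibitem{lei}
J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \textit{Ann. Statist.}, 43(1):215--237, 2015.

\bibitem{lloyd}
S.~Lloyd. Least squares quantization in PCM. \textit{IEEE Trans. Inform. Theory}, 28(2):129--137, 1982.

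\bibitem{wan}
Y.~Wan and M.~Meil\u{a}. Graph clustering: block-models and model free results. In \textit{Advances in Neural Information Processing Systems 29}, pages 2478--2486, 2016.

\bibitem{zhao}
Y.~Zhao, E.~Levina, and J.~Zhu. Consistency of community detection in networks under degree-corrected stochastic block models. \textit{Ann. Statist.}, 40(4):2266--2292, 2012.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

For a deterministic $z$, set $\bpi_i=\E[\hpi_i(z)]$ and $\bPi_p=\E[\hPi_p(z)]$. These vectors also satisfy \eqref{eq:mean}. The noiseless loss is
$$
\bL_N(z)=\frac1N\sum_{i=1}^Na_i,\qquad\text{where}\quad a_i=\norm{\bpi_i-\bPi_{z_i}}.
$$

We begin with the deterministic step, which follows \cite{cloez}. By \eqref{eq:model}, the vector $\bpi_i$ depends on $i$ only through $z^\star_i$. Together with \eqref{eq:mean}, this gives $\bL_N(z^\star)=0$. It also shows that, whenever $z^\star_i=z^\star_j$ and $z_i\ne z_j$,
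$$
\bdelta(z)\leq\norm{\bPi_{z_i}-\bPi_{z_j}}\leq a_i+a_j.
$$
Summing over these pairs and using $K/(K-1)\leq2$, we get
\begin{equation}\label{eq:pairs}
    \bdelta(z)\,\Delta(z)\leq\frac{2}{N^2}\sum_{i,j=1}^N(a_i+a_j)=4\bL_N(z).
\end{equation}

We now control the noise $W=X-\E[X]$. Hoeffding's inequality \cite[Theorem 2]{hoeffding} states that a sum of $n$ independent centered variables, each with values in an interval of length $1$, exceeds $t>0$ with probability at most $e^{-2t^2/n}$. For a nonempty set $S\subset\intint{1}{N}$ and signs $u\in\{-1,1\}^N$, it applies with $n=N|S|$ and yields
$$
\P\Bigg(\sum_{i=1}^N\sum_{j\in S}u_iW_{ij}>2N\sqrt{|S|}\Bigg)\leq e^{-8N}.
$$
The same bound holds with $W_{ji}$ in place of $W_{ij}$. Let $\Omega_N$ be the event that none of these deviations occurs. There are at most $2\cdot4^N$ of them, so that $\P(\Omega_N^c)\leq2\cdot4^Ne^{-8N}\leq e^{-N}$. On $\Omega_N$, we may choose each $u_i$ to be the sign of the sum over $j$ that it multiplies. Dividing by $N|S|$, we obtain, for every nonempty $S$,
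\begin{equation}\label{eq:key}
    \frac1N\sum_{i=1}^N\Bigg|\frac{1}{|S|}\sum_{j\in S}W_{ij}\Bigg|\leq\frac{2}{\sqrt{|S|}}
    \qquad\text{and}\qquad
    \frac1N\sum_{i=1}^N\Bigg|\frac{1}{|S|}\sum_{j\in S}W_{ji}\Bigg|\leq\frac{2}{\sqrt{|S|}}.
\end{equation}

Let us work on $\Omega_N$, take $z\in\Z^N_\eta$ and set $\varepsilon=4K/\sqrt{\eta N}$. For $S=I_1,\dots,I_K$, the inner averages in \eqref{eq:key} are exactly the $2K$ coordinates of $\hpi_i-\bpi_i$. Therefore
\begin{equation}\label{eq:profiles}
    \sum_{p=1}^K\frac{N_p}{N}\norm{\hPi_p-\bPi_p}\leq\frac1N\sum_{i=1}^N\norm{\hpi_i-\bpi_i}\leq\varepsilon,
\end{equation}
where the first inequality comes from \eqref{eq:mean} and the triangle inequality. Since $N_p\geq\eta N$ and each entry of $\hP$ appears twice among the centers, the left-hand side is at least $2\eta\|\hP-\bP\|_1$. This proves \eqref{eq:boundP}.

By the triangle inequality again, $|\hL_N(z)-\bL_N(z)|$ is at most the sum of the first two members of \eqref{eq:profiles}, and hence at most $2\varepsilon$. If $z^\star\in\Z^N_\eta$, this applies to $z^\star$ as well. When $\hL_N(z)\leq\hL_N(z^\star)$, we thus have
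$$
\bL_N(z)\leq\hL_N(z)+2\varepsilon\leq\hL_N(z^\star)+2\varepsilon\leq\bL_N(z^\star)+4\varepsilon=4\varepsilon.
$$
Inserting this bound in \eqref{eq:pairs} gives \eqref{eq:boundDelta} and proves (i).

For (ii), take $\eta_0=\min(\gamma,\gamma_0)/2$. For $N$ large enough, both $z^{\star,N}$ and $\hz^N$ lie in $\Z^N_{\eta_0}$, and $\bdelta(\hz^N)\geq\delta_0$. As $\hz^N$ minimizes $\hL_N$, \eqref{eq:boundDelta} gives $\Delta(\hz^N)\leq CN^{-1/2}$ on $\Omega_N$, with $C=64K/(\delta_0\sqrt{\eta_0})$. Since $\sum_Ne^{-N}<\infty$, the Borel--Cantelli lemma shows that, almost surely, $\Omega_N$ occurs for all large $N$. The two almost sure limits follow from the last bound and from \eqref{eq:boundP}. \qed

\begin{rem}\label{rem:observable}
Define $\hdelta(z)$ like $\bdelta(z)$, with $\hP$ in place of $\bP$. The derivation of \eqref{eq:pairs} is unchanged if $\bdelta$ and $\bPi$ are replaced by $\hdelta$ and $\hPi$, so that $a_i$ becomes $\|\bpi_i-\hPi_{z_i}\|_1$. By \eqref{eq:profiles}, the average of these numbers is at most $\hL_N(z)+\varepsilon$. Hence, on $\Omega_N$, for all $\eta>0$ and all $z\in\Z^N_\eta$,
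$$
\hdelta(z)\,\Delta(z)\leq4\hL_N(z)+\frac{16K}{\sqrt{\eta N}}.
$$
This requires neither the optimality of $z$ nor Assumption~\ref{ass:size}, and every quantity other than $\Delta(z)$ can be computed from the data. It quantifies the informal check suggested after \cite[Theorem 2.2]{cloez}, although the constants make it informative only for large graphs. Computable guarantees for graph clustering were developed, in a different framework, in \cite{wan}.
\end{rem}

\end{document}
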